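# A Neyman–Scott Paradox for Graph Matching in Errorfully Observed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a graph is observed through independent edge flips and an unknown relabeling, minimizing edge disagreements is maximum likelihood estimation, and it recovers all the labels whenever any method can. We show that this optimality can be lost completely once a few labels are allowed to be wrong. For any $k_n\to\infty$, we construct asymmetric graphs on $n$ vertices with the following property. At every fixed flip probability $p\in(0,1/2)$, with high probability, a polynomial-time estimator matches all but $k_n$ vertices, while every exact solution of the graph matching problem mismatches all $n$. More generally, the noise levels at which graph matching succeeds and fails can be prescribed on any two disjoint $F_\sigma$ sets. Hence no condition monotone in the noise characterizes its relaxed consistency. We also find how many vertices must be given up for optimality to fail. For $p$ bounded away from $1/2$, the threshold has order $p^{-1/2}$.

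*Keywords:* Graph matchability, corrupting channel, relaxed consistency, nuisance parameters

## 1 Introduction

Comparing two networks on the same individuals requires knowing which vertex corresponds to which. When the correspondence is missing, it is usually estimated by the relabeling with the fewest edge disagreements. Finding this relabeling is the *graph matching problem* (GMP). Since the GMP is computationally hard, its exact solution is often regarded as the benchmark that practical algorithms should approach. We ask whether it deserves this role when a few vertices cannot be matched by any method.

### 1.1 Exact and relaxed matchability

Arroyo, Sussman, Priebe and Lyzinski (2021) introduced the corrupting channel model. An arbitrary graph has each vertex pair flipped independently with probability $p<1/2$, and its labels are then shuffled. They showed that the solutions of the GMP are the maximum likelihood estimators (MLEs) of the shuffle. Their Theorem 4 gives conditions under which the MLE does or does not recover every label.

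Real networks have peripheral vertices that cannot be matched, so they also defined a relaxed consistency that tolerates a small number of errors. Their Theorem 14 proves relaxed consistency when $p$ is below a level determined by the near-symmetries of the graph. They left open what form a converse like part ii of their Theorem 4 should take.

For exact recovery, the MLE is consistent whenever any estimator is, and lowering the noise can only help it. We show that both properties fail for relaxed consistency, by the largest possible margin. This limits any improvement of their Theorem 14: no upper bound on the noise, however it depends on the graph, can be both necessary and sufficient.

### 1.2 Maximum likelihood with nuisance labels

In homogeneous random models the MLE is known to perform well. For instance, Wu, Xu and Yu (2022) show that it attains the threshold for almost exact recovery in Gaussian and dense Erdős–Rényi models.

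The closest known failures of the GMP that we are aware of occur where its objective is not the likelihood. Lyzinski and Sussman (2020, Example 5) consider two graphs with different edge probability matrices, for which exchanging two blocks improves the expected objective. Ameen and Hajek (2023) show that an adversary who rewires vertices can defeat the GMP. Our examples also exchange two halves of a graph. However, the noise is independent and identically distributed, the likelihood is correctly specified, and the true correspondence minimizes the expected objective.

The cause is the one found by Neyman and Scott (1948). The labels of the unmatchable vertices act as nuisance parameters, and maximizing over them biases the estimate of the other labels. A related bias makes least squares inconsistent for the slope in shuffled linear regression, where a moment estimator remains consistent (Abid, Poon and Zou, 2017). Similar effects underlie the inconsistency of parsimony in phylogenetics (Felsenstein, 1978) and the difference between optimal transport and maximum likelihood deconvolution (Rigollet and Weed, 2018). Arroyo et al. considered the Neyman–Scott paradox for edge-specific flip probabilities, and proved consistency in spite of them. We show that the paradox arises from the permutation itself, even when $p$ is known and very small.

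Section 2 fixes the definitions. Section 3 presents the main construction, and Section 4 determines how many nuisance labels are needed. Section 5 lists open questions. The proofs are in the Appendix.

## 2 Core consistency in the corrupting channel

We identify a graph with its edge set. Thus $|A|$ is the number of edges of $A$, and $\triangle$ is symmetric difference. For a permutation $\sigma$ of the vertices, $\sigma A$ is the relabeled graph. A graph is *asymmetric* if its only automorphism is the identity. Sequences are indexed by large even $n$, and "with high probability" means with probability tending to one.

**Definition 1** (Arroyo et al., 2021). Let $A$ be a graph on $n$ vertices, $\pi$ a permutation, and $p\in(0,1/2)$. We write $B\sim\mathrm C(A,p,\pi)$ if $B=\pi(A\triangle X)$, where $X$ contains each vertex pair independently with probability $p$.

The likelihood of $\sigma$ is proportional to $(p/(1-p))^{|\sigma A\triangle B|}$. The set of MLEs is therefore
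$$\mathcal P^*=\arg\min_\sigma|\sigma A\triangle B|=\arg\max_\sigma|\sigma A\cap B| .$$
The law of $\pi^{-1}\mathcal P^*$ does not depend on $\pi$. We say that $\sigma$ *mismatches* $v$ if $\sigma(v)\ne\pi(v)$. Throughout, $\rho=1-2p$.

An estimator is weakly *$\alpha_n$-consistent* if its number of mismatched vertices, divided by $\alpha_n$, tends to zero in probability. For the MLE this is required of the worst member of $\mathcal P^*$. (Normalizing the Frobenius distance between permutation matrices instead, as in Definition 13 of Arroyo et al., replaces $\alpha_n$ by $\alpha_n^2$.)

It is useful to record where errors are tolerated, as in the core matchability of Lyzinski and Sussman (2020).

**Definition 2.** Let $U_n$ be a set of vertices of $A_n$, called the *periphery*. Its complement is the *core*.

- An estimator is *core-consistent* if, with high probability uniformly in $\pi$, it mismatches no core vertex.
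- The MLE is *core-consistent* if, with high probability, no member of $\mathcal P^*$ mismatches a core vertex.
- The MLE is *totally inconsistent* if, with high probability, every member of $\mathcal P^*$ mismatches all $n$ vertices.

Estimators may depend on $A_n$ and $U_n$. The polynomial-time estimators below are given $A_n$ together with its construction. Core consistency implies weak $\alpha_n$-consistency whenever $|U_n|=o(\alpha_n)$.

## 3 Inconsistency of the maximum likelihood estimator

A subset of $(0,1/2)$ is $F_\sigma$ if it is a countable union of compact sets. Intervals and countable sets are examples. The following theorem is proved in Appendix A.2.

**Theorem 3.** *Let $k_n\to\infty$, and let $E_+,E_-\subset(0,1/2)$ be disjoint $F_\sigma$ sets. There are asymmetric graphs $A_n$ on $n$ vertices, with peripheries of size at most $k_n$, such that the following hold for $B_n\sim \mathrm C(A_n,p,\pi_n)$.*

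- *i. One polynomial-time estimator, which does not use $p$, is core-consistent for every fixed $p\in(0,1/2)$.*
- *ii. For every $p\in E_+$, the MLE is core-consistent.*
- *iii. For every $p\in E_-$, the MLE is totally inconsistent.*

*Conversely, for any sequence of graphs with nonempty cores, the set of $p$ at which the MLE is core-consistent and the set at which it is totally inconsistent are contained in disjoint $F_\sigma$ sets.*

Taking $E_-=(0,1/2)$ gives a single sequence of graphs on which the GMP recovers every label at $p=0$ and no label at any fixed $p>0$. On the same graphs, an efficient estimator makes at most $\log\log n$ errors, say, even at $p=0.49$.

Taking $E_-=(0,0.1]$ and $E_+=[0.2,1/2)$ gives graphs on which noise helps. An analyst who observes $B_n$ at $p=0.05$ can repair the MLE by flipping more pairs at random.

The choice $k_n=\lfloor\sqrt{\alpha_n}\rfloor$ gives the following consequence.

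**Corollary 4.** *Let $\alpha_n\to\infty$ with $\alpha_n\le n$. No condition on $((A_n),p)$ that is preserved when $p$ decreases is equivalent to weak $\alpha_n$-consistency of the MLE. Moreover, for any $p,p'\in(0,1/2)$, the existence of a weakly $\alpha_n$-consistent estimator at noise $p$ does not imply weak $\alpha_n$-consistency of the MLE at noise $p'$.*

The smallest case of the construction shows the mechanism.

**Example 5.** Take two nearly identical components, each containing three *hubs* and a set of *leaves*. The rest of the graph leaves the GMP only two choices: whether to exchange the components, and how to permute the leaves.

Most leaves are adjacent to all three hubs or to none. After corruption, these supply many leaves of every other type. Lemma 9 shows that the choice between the two alignments then depends only on how many leaves in each component are adjacent to a majority of the hubs.

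Give the first component extra leaves adjacent to two hubs and extra leaves adjacent to none, in the ratio $(b+1):b$. Give the second component the complementary leaves. Before corruption, the first component has more majority leaves. However, one flip can overturn a majority of two to one, whereas a unanimous leaf needs two flips. The expected excess after corruption is proportional to
$$(b+1)\frac{\rho+\rho^3}{2}-b\,\frac{3\rho-\rho^3}{2}=\frac{\rho+\rho^3}{2}-b\rho(1-\rho^2),$$
which is negative once $4bp(1-p)\ge1$. The GMP then exchanges the components, although counting the hub–leaf edges identifies them correctly.

## 4 The size of the periphery

Theorem 3 needs only an unbounded periphery. The next result shows that this is necessary, and gives the threshold when the noise vanishes. It is proved in Appendices A.3 and A.4.

**Theorem 6.** *Let $0<p_n\le p_0<1/2$ and $k_n\le n$.*

- *i. Suppose that $k_n=O(1)$ or $k_n^2p_n\to0$. For all graphs with $|U_n|\le k_n$, if some estimator is core-consistent, then so is the MLE. More precisely, let $|U|=k$, and suppose that an estimator mismatches a core vertex with probability at most $\delta$ for every $\pi$. Then*
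$$\mathbb P(\text{some }\sigma\in\mathcal P^*\text{ mismatches a core vertex})\le\min\{(k!+2)\delta,\ 3\delta+27k^2p\}.\tag{1}$$
- *ii. If $k_n^2p_n\to\infty$, there are graphs with $|U_n|\le k_n$ on which a polynomial-time estimator is core-consistent, while with high probability some member of $\mathcal P^*$ mismatches every vertex.*
- *iii. If $k_np_n\to\infty$, the graphs in part ii can be chosen so that the MLE is totally inconsistent.*

Parts i and ii place the loss of optimality at periphery size $p^{-1/2}$. Under the hypothesis of part iii, no rule for breaking ties can help. Choosing $k_n=\lfloor n^{1/2}p_n^{-1/4}\rfloor$ in part ii and $k_n=\lfloor (n/p_n)^{1/2}\rfloor$ in part iii shows how little noise is needed.

**Corollary 7.** *Let $p_n\le p_0<1/2$. If $n^2p_n\to\infty$, there are graphs on which, with high probability, a polynomial-time estimator mismatches $o(n)$ vertices and some solution of the GMP mismatches all of them. If $np_n\to\infty$, this holds with "every solution" in place of "some solution".*

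The first condition cannot be weakened. If $n^2p_n=O(1)$, then with probability bounded away from zero no pair is flipped and $\mathcal P^*=\pi\,\mathrm{Aut}(A_n)$. When some estimator makes $o(n)$ errors, every automorphism moves only $o(n)$ vertices.

## 5 Discussion

The equivalence between graph matching and maximum likelihood justifies the GMP objective when every vertex is matchable. It gives no such guarantee when a slowly growing set of vertices is not. In that case the failure of the GMP need not reflect a lack of information, so it is no evidence that a network has been anonymized.

Our graphs are designed for the purpose, and the constants in Theorem 6 iii are far from practical. We do not claim that the paradox is common in real networks.

Three questions remain. Theorem 6 does not cover the window in which $p_n\to0$ and $k_n^2p_n=\Theta(1)$. We do not know whether total inconsistency can occur when $p_n^{-1/2}\ll k_n=O(1/p_n)$, since our example in that range uses a tie. Finally, we have not treated $p_n\to1/2$.

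## Appendix A. Proofs of the main results

### A.1 Reduction to gadgets

A *gadget* consists of a finite set $T$, disjoint subsets of $T$ called *cells*, and two graphs $G_1,G_2$ on $T$. Let $\Sigma$ be the group of permutations of $T$ that preserve each cell and fix all other points. Obtain $B_1,B_2$ from $G_1,G_2$ by flipping all pairs independently with probability $p$. Define
$$S_{ij}=\max_{\tau\in\Sigma}|\tau G_i\cap B_j|,\qquad D=S_{11}+S_{22}-S_{12}-S_{21}.$$
A *test* is a $\Sigma$-invariant real function $\psi$ of a graph on $T$, computable in polynomial time. It *succeeds* if $\psi(B_1)>\psi(B_2)$.

**Lemma 8.** *For each even $n$, let a gadget with $|T|=o(n)$ and a test be given. For large $n$ there is a graph $A$ on $n$ vertices that induces $G_1$ and $G_2$ on two disjoint copies of $T$ and has the following properties.*

*Let $U$ be the union of both copies of the cells, and let $B_j$ be the graph induced by $A\triangle X$ on the $j$th copy of $T$. For every $p_0<1/2$, with high probability uniformly in $p\le p_0$:*

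- *a) If $D>0$, no member of $\mathcal P^*$ mismatches a core vertex. If $D\le0$, some member mismatches every vertex. If $D<0$, all members do.*
- *b) If the test succeeds, then a polynomial-time estimator that does not use $p$ mismatches no core vertex.*

*Moreover, $A$ is asymmetric if no nonidentity element of $\Sigma$ preserves $G_1$ or $G_2$ and no element of $\Sigma$ maps $G_1$ to $G_2$.*

*Proof.* **Construction.** Put $N=n/2$ and $s=\lceil\log^2n\rceil$. Extend $T$ to a set $V_0$ of size $N$ by adding $s$ *landmarks* $\ell_1,\dots,\ell_s$ and $N-o(n)$ *ordinary* vertices. The *classes* of $V_0$ are the cells and the remaining single vertices.

We build a random graph $F$ on $V_0$ in two stages.

1. Join each pair of distinct classes completely, independently with probability $3/4$. Omit the pairs with both classes in $T$, and those formed by a landmark and an ordinary vertex.
2. Join $\ell_i$ to each ordinary vertex independently with probability $\lambda_i$. Choose $\lambda_i$ so that the expected degree of $\ell_i$, given the first stage, is $(0.8+0.1i/s)N$.

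For large $n$ we have $\lambda_i\in[0.79,0.91]$. Hoeffding's inequality and union bounds give the following with high probability.

- (F1) The degree of $\ell_i$ is within $n^{2/3}$ of $(0.8+0.1i/s)N$. All other degrees are $(3/4+o(1))N$.
- (F2) The neighborhoods of two vertices from different classes differ in at least $N/20$ vertices.
- (F3) Every non-landmark has at least $s/20$ landmark neighbors. Two non-landmarks from different classes disagree on at least $s/20$ landmarks.
- (F4) Every bijection between two disjoint sets of at least $n/1500$ ordinary vertices changes the adjacency of at least a quarter of the pairs in its domain.

In (F2) and (F3), each trial succeeds with probability at least $0.09$. In (F4), the pairs change independently with probability $3/8$, so each of the $e^{O(n\log n)}$ bijections fails with probability $e^{-\Omega(n^2)}$. Fix a graph $F$ with these properties.

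On $V_0\times\{1,2\}$, let $A_0$ consist of one copy of $F$ on each side. Let $G$ consist of $G_1$ on side 1 and $G_2$ on side 2. Set $A=A_0\cup G$, an edge-disjoint union.

Let $\iota$ be the exchange of the two sides. Let $\Gamma_0=\Sigma\times\Sigma$ be the group preserving every class on each side, and let $\Gamma=\Gamma_0\cup\iota\Gamma_0$. Every element of $\Gamma$ preserves $A_0$.

**Rigidity.** Let $q(\sigma)$ be the least number of vertices on which $\sigma$ differs from an element of $\Gamma$. Let $q_0(\sigma)$ be the number of vertices that $\sigma$ moves out of their class, so that $q(\sigma)=\min\{q_0(\sigma),q_0(\iota\sigma)\}$. We claim that, for an absolute constant $\kappa>0$,
$$|\sigma A_0\triangle A_0|\ge\kappa\, n\,q(\sigma)\quad\text{for all }\sigma.\tag{2}$$
The left side counts the pairs whose adjacency $\sigma$ changes. Neither side is affected by replacing $\sigma$ with $\iota\sigma$.

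Suppose first that $q(\sigma)\le n/100$. We may assume that $q(\sigma)=q_0(\sigma)$. If $v$ leaves its class, then by (F1) and (F2) the neighborhoods of $v$ and $\sigma v$ differ in at least $n/40$ vertices $w$. At least $3n/200$ of these $w$ stay in their class, and for them
$$A_0(\sigma v,\sigma w)=A_0(\sigma v,w)\ne A_0(v,w).$$
This proves (2) in the first case.

Now suppose that $q(\sigma)>n/100$. We may assume that at most $N/2$ vertices leave each side. By (F1), a vertex that changes side has at least $N/5$ neighbors that do not, and these edges are sent to nonedges. This proves (2) if at least $n/200$ vertices change side.

Otherwise, more than $n/200$ vertices keep their side and leave their class. So on one side, at least $n/500$ ordinary vertices are sent to other ordinary vertices of that side. The map on these vertices splits into paths and cycles, so at least a third of them form a set disjoint from its image. Then (F4) gives (2).

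**Part a.** We may take $\pi$ to be the identity. Let $q=q(\sigma)\ge1$, let $\gamma\in\Gamma$ differ from $\sigma$ on $q$ vertices, and put $\Delta=\sigma A_0\triangle A_0$. Since $\sigma A_0$ and $A_0$ have equally many edges,
$$|\sigma A_0\cap B|-|A_0\cap B|=|\Delta\cap(B\triangle A_0)|-|\Delta|/2 .$$
Here $B\triangle A_0\subset X\cup G$. Every pair in $\Delta$ or in $\sigma G\triangle\gamma G$ meets the $q$ vertices moved by $\sigma\gamma^{-1}$, and $G$ has maximum degree at most $|T|$. Therefore
$$|\sigma A\cap B|-|\gamma A\cap B|\le|\Delta\cap X|-|\Delta|/2+2q|T|.\tag{3}$$

By (2), $2q|T|=o(|\Delta|)$ uniformly in $\sigma$. By Hoeffding's inequality, the right side of (3) is nonnegative with probability at most $e^{-\kappa'nq}$, where $\kappa'>0$ depends only on $p_0$. The set $\Delta$ is determined by $\sigma\gamma^{-1}$, which has at most $n^q$ possible values. Summing over $q$ shows that $\mathcal P^*\subset\Gamma$ with high probability.

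The maximum of $|\sigma A\cap B|$ over $\Gamma_0$ is $|A_0\cap B|+S_{11}+S_{22}$. Over $\iota\Gamma_0$ it is $|A_0\cap B|+S_{12}+S_{21}$. Elements of $\Gamma_0$ fix the core, and elements of $\iota\Gamma_0$ move every vertex. This proves part a.

Taking $X=\emptyset$ in (3) shows that every automorphism of $A$ lies in $\Gamma$. The assertion about asymmetry follows.

**Part b.** We identify vertices by their adjacency to vertices of high degree, as in Babai, Erdős and Selkow (1980). With high probability, the following two estimates hold in $A\triangle X$ up to errors of $n^{2/3}$.

- Every vertex $v$ has degree $pn+\rho\deg_A(v)$.
- Any two adjacency rows at Hamming distance $z$ in $A$ are at distance $2p(1-p)n+\rho^2z$.

By (F1), sorting the degrees of $B$ then reveals, for each $i$, the unordered pair of copies of $\ell_i$. In $A$, two landmark rows are at distance at most $0.42N$ if they lie on the same side, and at least $1.58N$ otherwise. So the row distances in $B$ label all $2s$ landmarks correctly, up to $\iota$.

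Assign each remaining vertex to the non-landmark class whose adjacency pattern on the landmarks is nearest to its own. By (F3), the probability of any error is at most $n^2e^{-\Omega(s)}=o(1)$. This produces some $\hat\gamma\in\pi\Gamma$.

On the two copies of $T$, the graph $\hat\gamma^{-1}B$ induces $B_1$ and $B_2$, up to $\Sigma$ and up to order. Output $\hat\gamma$ if $\psi$ is larger on side 1, and $\hat\gamma\iota$ otherwise. If the test succeeds, the output lies in $\pi\Gamma_0$. ∎

### A.2 Proof of Theorem 3

Let $r\ge3$ be odd. For $x\in\{\pm1\}^r$, let $\mathrm{Maj}(x)$ be the sign of $\sum_i x_i$. Let $d(x)$ be the Hamming distance from $x$ to the nearer of the constant vectors $\pm\mathbf 1$.

A *profile* is a function $a:\{\pm1\}^r\to\mathbb Z_{\ge0}$, viewed as a multiset. We write $\langle\phi,a\rangle=\sum_x\phi(x)a(x)$. For profiles of equal size, let $W(a,b)$ be the least total Hamming distance of a bijection between them.

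**Lemma 9.** *Let $e=\frac12\langle\mathrm{Maj},b-a\rangle$. If $b(x)\ge a(x)+|e|$ for every $x\ne\pm\mathbf 1$, then*
$$W(a,b)=\langle d,b-a\rangle+|e|.$$

*Proof.* Along an edge of the cube, either $d$ changes by one and $\mathrm{Maj}$ is constant, or $\mathrm{Maj}$ changes sign and $d$ is constant. Both functions $d\pm\frac12\mathrm{Maj}$ are therefore 1-Lipschitz, which gives the lower bound.

For the upper bound, assume by symmetry that $e\ge0$. Then $b$ has exactly $e$ more points of positive majority than $a$. Match every nonconstant point of $a$ to an equal point of $b$.

Fix $x_0$ with $\mathrm{Maj}(x_0)=1$ and $d(x_0)=(r-1)/2$. At least $e$ copies of $x_0$ remain in $b$. Match $e$ of them to copies of $-\mathbf 1$, at cost $d(x_0)+1$ each. Match every other remaining point $x$ of $b$ to its nearer constant vector, at cost $d(x)$. This uses exactly $a(\mathbf 1)$ copies of $\mathbf 1$ and $a(-\mathbf 1)$ copies of $-\mathbf 1$. The total cost is $\langle d,b-a\rangle+e$. ∎

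**Lemma 10.** *Let $K\subset(0,1/2)$ be compact, let $K_+,K_-\subset K$ be disjoint and compact, and let $\varepsilon>0$. There are a gadget satisfying the asymmetry condition of Lemma 8 and a test such that, for each $p\in K$, the following holds with probability at least $1-\varepsilon$. The test succeeds, $D>0$ if $p\in K_+$, and $D<0$ if $p\in K_-$.*

*Proof.* **A polynomial with prescribed signs.** By the Weierstrass theorem in the variable $\rho^2$, there is an odd polynomial $f$ with rational coefficients such that
$$f(1)>0,\qquad f(1-2p)>0\ \text{ on }K_+,\qquad f(1-2p)<0\ \text{ on }K_- .$$
Take an odd $r\ge\max\{3,\deg f\}$, and write $\chi_I(x)=\prod_{i\in I}x_i$. In the expansion $\mathrm{Maj}=\sum_I\mu_I\chi_I$, the coefficients are rational, and $\mu_I\neq0$ exactly when $|I|$ is odd (O'Donnell, 2014, Theorem 5.19).

If each coordinate of $x$ is flipped independently with probability $p$, the expected value of $\mathrm{Maj}$ is
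$$g_x(\rho)=\sum_I\mu_I\,\chi_I(x)\,\rho^{|I|}.$$
Since $\sum_x\chi_I(x)g_x(\rho)=2^r\mu_I\rho^{|I|}$, the polynomial $f$ is a rational combination of the $g_x$. Since $g_{-x}=-g_x$, the coefficients can be taken nonnegative. After multiplying $f$ by a positive integer, we obtain a profile $c$ with $f=\sum_xc(x)g_x$. In particular, $f(1)=\langle \mathrm{Maj},c\rangle$.

**The gadget.** For a large integer $t$, put
$$a_1(x)=t^2c(x)+t^3\,\mathbb 1\{x=\pm\mathbf 1\},\qquad a_2(x)=a_1(-x),$$
and let $m=\Theta(t^3)$ be their common size. The set $T$ consists of $r$ hubs, one cell of $m$ leaves, and one *tag* for each leaf. The *type* of a leaf is the vector $x$ with $x_i=1$ exactly when the leaf is adjacent to hub $i$.

In $G_j$ the leaf types have profile $a_j$, each leaf is joined to its tag, and there are no other edges. Because of the tags, no nonidentity element of $\Sigma$ preserves $G_j$. Since $f(1)\ne0$, we have $a_1\ne a_2$, so no element of $\Sigma$ maps $G_1$ to $G_2$.

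All estimates below are for $t\to\infty$, uniformly in $p\in K$. Let $b_j$ be the profile of the leaf types in $B_j$. Each $b_j(x)$ has variance $O(t^3)$. So with high probability, all these counts are within $t^{7/4}$ of their means.

**The test.** Since $f\ne0$, some odd set $I$ has $\beta:=\langle\chi_I,c\rangle\ne0$. Let $\psi(B_j)=\beta\langle\chi_I,b_j\rangle$. Then
$$\psi(B_1)-\psi(B_2)=2\beta^2\rho^{|I|}t^2+O(t^{7/4})>0 .$$

**The tags do not affect $D$.** Fix $i,j$, condition on the hub–leaf pairs, and choose a permutation $\tau$ of the leaves that attains $W(a_i,b_j)$. Each type present in $G_i$ has at least $t^2$ leaves. Consider the bipartite subgraph of $B_j$ between the tags of these leaves and the images of these leaves under $\tau$. Its edges are independent, each with probability at least $\min K$.

A balanced random bipartite graph with fixed positive edge probability has a perfect matching with high probability (Erdős and Rényi, 1964). We may therefore rearrange $\tau$ within each type so that all $m$ tag edges are matched, without changing the hub–leaf overlap. Write $\eta(a)$ for the number of hub–leaf edges of a profile $a$. With high probability,
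$$S_{ij}=m+\tfrac12\big(\eta(a_i)+\eta(b_j)-W(a_i,b_j)\big).$$

**The sign of $D$.** With $\epsilon_1=1$ and $\epsilon_2=-1$, we have
$$e_{ij}:=\tfrac12\langle\mathrm{Maj},b_j-a_i\rangle=\tfrac12t^2\big(\epsilon_jf(\rho)-\epsilon_if(1)\big)+O(t^{7/4}).$$
For nonconstant $x$, we have $a_i(x)+|e_{ij}|=O(t^2)$, while $\mathbb E\,b_j(x)\ge2t^3p^r$. So Lemma 9 applies to all four pairs $(i,j)$. The terms involving $\eta$ and $d$ cancel in $D$, leaving
$$D=\tfrac12\big(|e_{12}|+|e_{21}|-|e_{11}|-|e_{22}|\big)=t^2\,\mathrm{sign}(f(\rho))\min\{f(1),|f(\rho)|\}+O(t^{7/4}).$$
On $K_+\cup K_-$, the quantity $|f(1-2p)|$ is bounded away from zero. Any sufficiently large $t$ therefore proves the lemma. ∎

*Proof of Theorem 3.* Write $E_\pm$ as increasing unions of compact sets $K_\pm^{(i)}$. For $i\ge5$, apply Lemma 10 to these sets with
$$\varepsilon=1/i,\qquad K=K^{(i)}_+\cup K^{(i)}_-\cup[1/i,\ 1/2-1/i].$$
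Let $i(n)$ be the largest $i\le n$ whose gadget has $|T|\le\min\{k_n/2,\sqrt n\}$. Then $i(n)\to\infty$. Applying Lemma 8 to the gadgets with index $i(n)$ proves parts i–iii and the asymmetry.

For the converse, let $\phi_n(p)$ be the probability that no member of $\mathcal P^*$ mismatches a core vertex. This is a polynomial in $p$. The two sets of noise levels are contained, respectively, in
$$\bigcup_{n_0}\bigcap_{n\ge n_0}\{\phi_n\ge2/3\}\qquad\text{and}\qquad\bigcup_{n_0}\bigcap_{n\ge n_0}\{\phi_n\le1/3\},$$
which are disjoint $F_\sigma$ sets. ∎

### A.3 Proof of Theorem 6, part i

**Lemma 11.** *Let a parameter be uniform on a finite set. Suppose that a data-dependent list of at most $M$ values contains it with probability at least $1-\delta$. Then, with probability at least $1-(M+2)\delta$, the list contains both the parameter and every maximizer of the likelihood.*

*Proof.* If a maximizer lies outside the list, the posterior mass outside the list is at least $1/(M+1)$. This mass has mean at most $\delta$. By Markov's inequality, the event has probability at most $(M+1)\delta$. Adding the probability that the list misses the parameter gives the bound. ∎

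The left side of (1) does not depend on $\pi$, so we take $\pi$ uniform. Let $\hat\pi$ be the given estimator. The first bound in (1) is Lemma 11 applied to the $k!$ permutations that agree with $\hat\pi$ on the core.

For the second bound, we may assume that $\delta<1/2$ and $k^2p\le1/16$, since the bound exceeds one otherwise. For $v\in U$, let $x_v$ and $y_v$ be the adjacency vectors from $v$ to the core in $A$ and in $A\triangle X$. Call the noise *good* if both of the following hold.

- No pair within $U$ is flipped.
- Every permutation $\tau$ of $U$ that minimizes $\sum_v\|y_v-x_{\tau(v)}\|_1$ has $x_{\tau(v)}=x_v$ for all $v$.

Suppose that the second condition fails for some $\tau$. Draw an arc $x_v\to x_{\tau(v)}$ for each $v$ at which these vectors differ. In-degrees equal out-degrees, so the arcs decompose into simple cycles. Since $\tau$ is a minimizer, one of these cycles does not increase the cost. Hence there are $v_1,\dots,v_l$ with distinct vectors, where $l\ge2$ and $v_{l+1}=v_1$, such that
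$$\sum_i\|y_{v_i}-x_{v_{i+1}}\|_1\le\sum_i\|y_{v_i}-x_{v_i}\|_1 .$$
This requires flips on at least half of $w=\sum_i\|x_{v_i}-x_{v_{i+1}}\|_1\ge l$ specified pairs. Its probability is at most $(2\sqrt p)^w\le(2\sqrt p)^l$. The noise therefore fails to be good with probability at most
$$\binom k2p+\sum_{l\ge2}(2k\sqrt p)^l\le9k^2p .$$

We now estimate the labeled graph $\pi A$. On the image of the core, copy $\hat\pi A$. Within $\hat\pi(U)$, copy $B$. For the remaining pairs, assign the vectors $x_v$ to the vertices of $\hat\pi(U)$ so as to minimize the total distance to the observed vectors.

This estimate equals $\pi A$ whenever $\hat\pi$ is correct on the core and the noise is good. Apply Lemma 11 with $M=1$ to the parameter $\pi A$. With probability at least $1-3(\delta+9k^2p)$, every $\sigma\in\mathcal P^*$ satisfies $\sigma A=\pi A$, so that $\pi^{-1}\sigma$ is an automorphism of $A$.

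Finally, if $\gamma$ is an automorphism of $A$, then $\pi$ and $\pi\gamma$ give $B$ the same law. Since $\delta<1/2$, every automorphism fixes the core pointwise. This proves (1). ∎

### A.4 Proof of Theorem 6, parts ii and iii

Either hypothesis implies that $k_n\to\infty$. Run the construction in the proof of Theorem 3 with $K_+^{(i)}=\emptyset$ and $K_-^{(i)}=[1/i,1/2-1/i]$. This proves both parts along those $n$ for which $p_n\ge1/i(n)$. Along the remaining $n$, we have $p_n\to0$. We assume this from now on and drop the index $n$.

*Proof of part ii.* Put $m=\lfloor\min\{k^{1/2}p^{-1/4},\,p^{-3/5}\}\rfloor$ and $t=\lfloor m^2p/4\rfloor$. Then $m=o(k)$, $t\to\infty$, $t=o(m)$ and $m^3p^2\to0$.

Let $T$ be a single cell of size $m$. Let $G_1$ be a matching with $t$ edges, and let $G_2$ be empty. With high probability, no edge of $G_1$ is deleted, $|B_1|=(3+o(1))t$, and $B_2$ is a matching with $(2+o(1))t$ edges.

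On this event, $S_{11}=S_{12}=t$ and $S_{21}=S_{22}=0$, so $D=0$. The test that counts edges succeeds. Lemma 8 completes the proof. ∎

*Proof of part iii.* Put
$$m=\lfloor6/p\rfloor,\quad t=\lfloor m/4\rfloor,\quad h=\lfloor1/(135p)\rfloor,\quad L=\lfloor\min\{\sqrt{kp},\,1/p\}\rfloor .$$
The set $T$ consists of $L$ cells. Each cell has $h+1$ disjoint triples of vertices and a *pool* of $m$ further vertices. Thus $L\to\infty$ and $|T|=O(L/p)=o(k)$.

In each cell, $G_1$ has a triangle on every triple. The graph $G_2$ is obtained by deleting one edge of the last triangle and adding a matching of $t$ edges in the pool. There are no other edges.

In the first cell, the expected edge count of $B_2$ exceeds that of $B_1$ by $\rho(t-1)=\Theta(m)$. Both variances are $O(m)$. So the negative of this edge count is a test that succeeds with high probability.

The margin $D$ is a sum of $L$ independent and identically distributed contributions, one from each cell. We study one cell and keep the notation $S_{ij}$ for it. Let $\nu_j$ be the largest number of vertex-disjoint triangles of $B_j$ in this cell.

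**Comparing the scores.** Let $\mathcal E$ be the event that the pool has no independent set of size at least $0.49m$ in $B_1$. For large $n$,
$$\mathbb P(\mathcal E^c)\le2^m\exp\Big(-p\tbinom{\lceil0.49m\rceil}{2}\Big)\le e^{-m/50}.$$
We also have $3(h+1)\le0.005m$. On $\mathcal E$, after removing any $3(h+1)$ vertices, a maximal matching of $B_1$ in the rest of the pool covers more than $m/2$ vertices. It therefore has at least $t$ edges. We claim that, on $\mathcal E$,
$$S_{21}\ge S_{11}+t-\mathbb 1\{\nu_1>h\},\qquad S_{12}\ge S_{22}-t+\mathbb 1\{\nu_2>h\}.$$

For the first inequality, take an optimal placement of $G_1$ in $B_1$. Keep the triples in place, and send the matching of $G_2$ onto $t$ disjoint edges of $B_1$ that avoid them. The edge missing from $G_2$ costs at most one. If $\nu_1\le h$, some edge of the placed $G_1$ is absent from $B_1$. By symmetry we may take it to be the edge missing from $G_2$, which then costs nothing.

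For the second inequality, reusing an optimal placement of $G_2$ gives $S_{12}\ge S_{22}-t$. If $\nu_2>h$, then $S_{12}=3h+3$, while $S_{22}\le3h+2+t$. This proves the claim.

On $\mathcal E$, the contribution of the cell to $D$ is therefore at most
$$R=\mathbb 1\{\nu_2\le h\}-\mathbb 1\{\nu_1\le h\}.$$

**A lower bound for $\mathbb P(\nu_1\le h)$.** We have $\nu_1\le h$ if some edge of $G_1$ is deleted and the inserted pairs create no new triangle when added to $G_1$. These two events are independent. The probability of the first tends to $1-e^{-1/45}$.

The cell has $M=m+3h+3$ vertices, and $Mp\to6+1/45$. A new triangle uses at most one edge of $G_1$, so the expected number of new triangles is at most
$$\tbinom M3p^3+3(h+1)Mp^2<36.6$$
for large $n$. Decreasing events in a product measure are positively correlated (Harris, 1960). The second event therefore has probability at least $e^{-37}$ for large $n$. Since $1-e^{-1/45}>e^{-4}$,
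$$\liminf\mathbb P(\nu_1\le h)\ge e^{-41}.\tag{4}$$

**An upper bound for $\mathbb P(\nu_2\le h)$.** Let $Y$ be the number of triangles of $B_2$ within the pool. Separating them according to whether they use a matching edge gives
$$\mathbb EY=(1+o(1))\Big(\tbinom m3p^3+tmp^2\Big)\to36+9=45 .$$

Two distinct triangles that share a vertex form a graph with $v\in\{4,5\}$ vertices and $v+1$ edges. If $w$ of these edges belong to the matching, there are $O(m^{v-w})$ placements, each present with probability at most $p^{v+1-w}$. The expected number of such pairs is thus $O(p)$. In particular, the $Y$ triangles are vertex-disjoint with high probability.

The expected number of triangles through a given vertex is $O(m^2p^3+mp^2)=O(p)$. We now use the Chen–Stein bound of Arratia, Goldstein and Gordon (1989, Theorem 1). It applies to a sum of indicators $I_a$, each independent of those outside a neighborhood $N_a\ni a$. The total variation distance to the Poisson law with the same mean is at most
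$$2\sum_a\sum_{b\in N_a}\mathbb EI_a\,\mathbb EI_b+2\sum_a\sum_{b\in N_a\setminus\{a\}}\mathbb E[I_aI_b].$$
Take $N_a$ to be the triangles that share a vertex with $a$. Both sums are $O(p)$, so $Y$ converges in law to $\mathrm{Poisson}(45)$.

Let $Z$ be the number of deleted edges in the $h$ triangles of $G_2$. It is independent of $Y$, and $\mathbb P(Z\ge y)\le(3hp)^y\le45^{-y}$ for integers $y\ge0$. When the pool triangles are disjoint, $\nu_2\ge h-Z+Y$. Hence
$$\mathbb P(\nu_2\le h)\le\mathbb P(Z\ge Y)+o(1)\le\mathbb E\,45^{-Y}+o(1)=e^{-44}+o(1).\tag{5}$$

**Conclusion.** By (4) and (5), $\limsup\mathbb ER\le e^{-44}-e^{-41}<0$. By Chebyshev's inequality, the sum of $R$ over the $L$ cells is negative with high probability. Since $Le^{-m/50}\to0$, the event $\mathcal E$ holds in every cell with high probability. Thus $D<0$ with high probability, and Lemma 8 completes the proof. ∎
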